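# Index-Oblivious Sampling via Input Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A $q$-query algorithm for a symmetric problem on inputs of length $n$ can be replaced by one that sees only independent samples of the input values, without their indices, provided $q=O(\sqrt n)$. We ask how much slack in the problem it takes to remove this restriction.

Call an algorithm $r$-robust if it stays correct when $r$ entries of its input are changed. We show that robustness $r=O(q)$ suffices for a simulation with $O(q)$ samples, for every symmetric problem over every alphabet. Above the $\sqrt n$ threshold, robustness $o(q)$ may leave no sublinear simulation at all. For decision problems we determine the whole trade-off in the sublinear range: the worst-case cost is $\Theta(q+q^2/\sqrt{n+qr})$ samples.

It follows that tolerant testers of symmetric properties gain only a constant factor from seeing indices, up to an arbitrarily small fixed loss in their proximity parameters. Ordinary testers can gain a polynomial factor. We construct a symmetric property that is testable at constant proximity with $O(n^{3/4})$ queries but requires $\Omega(n)$ samples without indices.

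## 1 Introduction

To an algorithm for a symmetric problem, the indices of the entries it reads reveal just one thing: whether two equal answers came from one entry or from two. An algorithm that draws entries independently and ignores their indices is called *index-oblivious*. It is simply a statistical procedure applied to i.i.d. samples from the distribution of values in the input, so the lower bound tools of statistics apply to it.

Bar-Yossef [Bar03, Theorem 4.2], extending [BKS01], shows that a $q$-query algorithm for a symmetric problem can be made index-oblivious when $q=O(\sqrt n)$. For larger $q$ his simulation uses the indices. This is why his lower bounds for the election problem and for the mean assume very long inputs.

**Motivation** Beyond $\sqrt n$ samples, entries begin to repeat, and a repeated entry looks like a repeated value. Approximation problems, however, have slack: changing a few votes hardly changes the vote distribution. An algorithm that must survive such changes cannot put much trust in a repeated value anyway. How many changed entries must an algorithm survive before it can do without the indices?

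The question also bears on the relation between testing symmetric properties of strings and testing distributions [Sud10, GR16]. A property tester has slack of $\Omega(n)$ entries, but only on the side of the inputs it rejects. One would like to know whether that is enough.

**Summary of contributions** Our first result (Theorem 4.1) converts $O(q)$ index-oblivious samples of $\mathbf x$ into a sample of size $q$ *without* replacement from a random input that differs from $\mathbf x$ in $O(q)$ entries. So every symmetric problem that can be solved $O(q)$-robustly with $q$ queries can be solved with $O(q)$ samples. This covers Lipschitz functions into arbitrary metric spaces, and tolerant testers.

The order of the radius is optimal. If $q/\sqrt n$ and $q/r$ both exceed a large constant, some problem that is solvable $r$-robustly with $q$ queries requires $\Omega(n)$ samples (Theorem 6.4).

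For decision problems, binary or multi-way, the transition is gradual. An $r$-robust $q$-query algorithm yields an index-oblivious one with

$$O\left(q+\frac{q^2}{\sqrt{n+qr}}\right)$$

samples, whenever this expression is at most a small constant times $n$ (Theorem 5.1). The overhead is optimal (Theorem 6.1). In particular, for $n/q\le r\le q$, the indices are worth a factor of $\Theta(\sqrt{q/r})$.

Finally, we show that one-sided slack does not help (Theorem 7.3). For $C\sqrt n\le q\le n$, there is a symmetric property that has a $q$-query tester with one-sided error at constant proximity, yet requires $\Omega(\min\{n,q^2/\sqrt n\})$ samples. This matches the upper bound. The trade-off is also tight for testers that tolerate $r$ changes, when $r\le n/q$, or when $r\ge\sqrt q$ and $q\le n^{0.9}$. These cases cover every $r$ if $q\le n^{2/3}$. We do not determine the cost for testers in the remaining range.

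**Methodology** Both upper bounds use one perturbation, which blows up a few random entries into clusters of about $n/q$ copies. With enough clusters, the number of sampled copies of an entry is compound Poisson, and can be generated exactly without indices. With fewer clusters, we estimate the output distribution of the algorithm without bias, using an operator that contracts second moments.

The lower bound for decision problems hides a codeword in the locations of repeated values, following the idea of Wyner's wiretap codes [Wyn75]. To reach constant proximity, we add a gadget in which a single missing entry lets a whole block be far from valid.

**Related work** The distance between sampling with and without replacement is $O(\min\{q^2,|\mathcal X|q\}/n)$ over an alphabet $\mathcal X$ [DF80]; see [JGK24] for bounds in relative entropy. Such bounds give nothing when $q\gg\sqrt n$ and the alphabet is large. Wu and Yang [WY18] compare the sampling models for the distinct elements problem, and use unbiased estimators of interpolating polynomials, as we do.

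Closest to our first result is a reduction of Raskhodnikova, Ron, Shpilka, and Smith [RRSS09], also for distinct elements. They view a sample with replacement as a sample without replacement from a resampled input. We take from them the idea of changing the input. Resampling can change $\Omega(n)$ entries, whereas our perturbation changes $O(q)$.

Goldreich and Ron [GR16], following Sudan [Sud10], connect symmetric property testing to distribution testing for inputs that are long relative to the other parameters. We know of no earlier separation at constant proximity. Tolerant testing is due to [PRR06]. Our constructions borrow paired perturbations from [Pan08], row-and-column consistency checks from verifiable secret sharing [BGW88], and far words that violate a single constraint from [BHR05].

Sections 2 and 3 give preliminaries and the model. Sections 4 and 5 contain the upper bounds, and Section 6 the lower bounds. Section 7 treats approximation and property testing.

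## 2 Preliminaries

### 2.1 Notations and conventions

The alphabet $\mathcal X$ is finite, and no constant depends on its size. For $\mathbf x\in\mathcal X^n$, let $k_v(\mathbf x)$ be the number of entries equal to $v$. We use the distance

$$d(\mathbf x,\mathbf x')=\sum_v\max\{0,\,k_v(\mathbf x')-k_v(\mathbf x)\},$$

which is the least Hamming distance between $\mathbf x$ and a permutation of $\mathbf x'$. We write $[w^j]G$ for the coefficient of $w^j$ in a power series $G$, and $\nabla F(k)=F(k)-F(k-1)$.

A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. We use this bound and Markov's inequality freely.

### 2.2 Statistical distance measures

We write $\|\mu-\nu\|$ for statistical distance, and $\chi^2(\mu\,\|\,\nu)=\sum_z(\mu(z)-\nu(z))^2/\nu(z)$. Recall that $\|\mu-\nu\|\le\frac12\sqrt{\chi^2(\mu\,\|\,\nu)}$, and that $1+\chi^2$ is multiplicative over product distributions.

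### 2.3 Unbiased estimation of polynomials

Fix $\lambda>0$. For a real polynomial $P$, define

$$\hat P(z)=\sum_{t\ge0}P^{(t)}(0)\binom zt\lambda^{-t},\qquad \|P\|_k^2=\sum_{t\ge1}\frac{(k/\lambda)^t}{t!}P^{(t)}(k)^2 .$$

Then $\|\cdot\|_k$ is a seminorm. The following fact is classical.

**Proposition 2.1.** *If $Z\sim\mathrm{Poi}(\lambda k)$, then $\hat P(Z)$ has mean $P(k)$ and variance $\|P\|_k^2$.*

*Proof.* We have $\hat P(z)=P(\partial_\alpha)(1+\alpha/\lambda)^z|_{\alpha=0}$. Also $\mathrm E(1+\alpha/\lambda)^Z=e^{k\alpha}$, and

$$\mathrm E\left[(1+\alpha/\lambda)^Z(1+\beta/\lambda)^Z\right]=\sum_{t\ge0}\frac{(k/\lambda)^t}{t!}\,\alpha^te^{k\alpha}\,\beta^te^{k\beta}.$$

Now use $P(\partial_\alpha)(\alpha^te^{k\alpha})|_{\alpha=0}=P^{(t)}(k)$ in each variable. $\square$

## 3 The sampling model

A *symmetric problem* assigns to each $\mathbf x\in\mathcal X^n$ a set $A(\mathbf x)\subseteq\mathcal Y$ of valid answers, which is invariant under permutations of $\mathbf x$. It is a *decision problem* if $\mathcal Y$ is finite and each $A(\mathbf x)$ is either a singleton or all of $\mathcal Y$.

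A query algorithm is randomized and adaptive. It solves the problem *$r$-robustly* if, whenever $d(\mathbf x,\mathbf x')\le r$, its output on $\mathbf x'$ lies in $A(\mathbf x)$ with probability at least $2/3$. Other error bounds are stated explicitly. Note that the changes are made before the algorithm tosses its coins.

By running a $q$-query algorithm on a random permutation of its input, we may assume that it sees only the values of $q$ entries drawn uniformly without replacement [Bar03, Lemma 4.3]. This preserves robustness.

An *index-oblivious* algorithm with $m$ samples knows $n$ and sees only the values of $m$ independent uniform entries. It needs to work only for distributions that arise from inputs of length $n$. Our lower bounds therefore apply also to distribution testers in the usual sense.

**Random sample sizes** A *Bernoulli sample of rate $\rho$* includes each entry independently with probability $\rho$. A *Poisson sample of rate $\lambda$* consists of $\mathrm{Poi}(\lambda n)$ index-oblivious samples. Its counts $Z_v\sim\mathrm{Poi}(\lambda k_v)$ are independent, and determine it up to a uniformly random order.

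**Proposition 3.1.** *Suppose a decision problem requires answer 0 on one random input and answer 1 on another, each with probability at least $0.98$. If their Poisson samples of rate $\lambda\ge400/n$ are within statistical distance $1/5$, then every index-oblivious algorithm needs more than $\lambda n/2$ samples.*

*Proof.* By Chebyshev's inequality, the Poisson sample has at least $\lambda n/2$ elements with probability at least $0.99$. An algorithm using that many samples would thus give a distinguisher with advantage at least $1/3-0.06>1/5$. $\square$

## 4 A canonical form for robust algorithms

**Theorem 4.1.** *For every $0<\delta<1$ there is a constant $C$ such that the following holds for $q\le n/C$. There is an index-oblivious procedure with at most $Cq$ samples whose output, on every $\mathbf x$, is within statistical distance $\delta$ of $q$ entries drawn without replacement from a random input $\mathbf x'$ with $d(\mathbf x,\mathbf x')\le Cq$.*

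*Consequently, a symmetric problem solved $Cq$-robustly with $q$ queries and error $\delta_0$ is solved with $Cq$ index-oblivious samples and error $\delta_0+\delta$.*

The theorem follows from two lemmas. For $0<\rho<1$ and $a>0$, let

$$\phi(w)=(1-\rho+\rho w)(2-w)^{-a}.$$

This is a probability generating function. The *$(\rho,a)$-counts* of $\mathbf x$ are independent variables $(Y_v)_{v\in\mathcal X}$, where $Y_v$ has generating function $\phi^{k_v(\mathbf x)}$.

**Lemma 4.2.** *Let $\rho n\ge2q$. There is a randomized map, not depending on $\mathbf x$, from the $(\rho,a)$-counts of $\mathbf x$ to $\mathcal X^q$ with the following property. Its output is within distance $e^{-\rho n/8}$ of $q$ entries drawn without replacement from a random input $\mathbf x'$ with $\mathrm E\,d(\mathbf x,\mathbf x')\le na/\rho$.*

*Proof.* Form a longer input $\mathbf x^+$ by adding $G_i$ extra copies of the $i$-th entry. Here the $G_i$ are independent negative binomial variables with generating function $(1+(1-w)/\rho)^{-a}$ and mean $a/\rho$.

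Taking a Bernoulli sample of rate $\rho$ substitutes $1-\rho+\rho w$ for $w$. So the number of sampled copies of the $i$-th entry, the original included, has generating function $\phi$. The $(\rho,a)$-counts of $\mathbf x$ are therefore the counts of a Bernoulli sample of $\mathbf x^+$. The map lists this sample in random order and outputs its first $q$ elements, or an arbitrary sequence if there are fewer.

Equivalently, order $\mathbf x^+$ at random and take as the sample a prefix of length $\mathrm{Bin}(|\mathbf x^+|,\rho)$. Let $\mathbf x'$ consist of the first $n$ entries. Except with probability $e^{-\rho n/8}$, the output is the first $q$ entries of $\mathbf x'$. Given its multiplicities, $\mathbf x'$ is in uniformly random order. Finally, $d(\mathbf x,\mathbf x')\le\sum_iG_i$. $\square$

**Lemma 4.3.** *If $\rho\le1/3$ and $a=9\rho^2$, then the $(\rho,a)$-counts of $\mathbf x$ can be generated exactly from a Poisson sample of rate at most $4\rho$.*

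*Proof.* Expanding the logarithm and using $\phi(1)=1$ gives

$$\ln\phi(w)=\sum_{j\ge1}c_j(w^j-1),\qquad c_j=\frac1{j2^j}\left(a-\Big(\frac{-2\rho}{1-\rho}\Big)^j\right).$$

Since $2\rho/(1-\rho)\le3\rho\le1$, every $c_j$ is nonnegative. Their sum is

$$\lambda=-\ln\phi(0)=-\ln(1-\rho)+a\ln2\le4\rho .$$

Take a Poisson sample of rate $\lambda$, and independently replace each element by $j$ copies of itself with probability $c_j/\lambda$. The resulting counts are independent. The count of $v$ has generating function $\exp\big(k_v\sum_jc_j(w^j-1)\big)=\phi(w)^{k_v}$. $\square$

*Proof of Theorem 4.1.* Put $C_1=8\ln(3/\delta)$ and $C=27C_1/\delta$. Compose the two lemmas with $\rho=C_1q/n\le1/3$ and $a=9\rho^2$. The error in Lemma 4.2 is at most $\delta/3$.

The number of samples has mean at most $4C_1q$, and $d(\mathbf x,\mathbf x')$ has mean at most $9C_1q$. Each therefore exceeds $Cq$ with probability at most $\delta/3$. In the first event we abort, and in the second we redefine $\mathbf x'=\mathbf x$. $\square$

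## 5 The trade-off for decision problems

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds. Let a symmetric decision problem be solvable $r$-robustly with $q$ queries, and put $m=q+q^2/\sqrt{n+qr}$. If $m\le cn$, then the problem has an index-oblivious algorithm with $O(m)$ samples.*

When $a\ll\rho^2$, the coefficient $c_2$ above is negative, so Lemma 4.3 is unavailable. The next lemma replaces it.

**Lemma 5.2.** *Let $0<a\le\rho^2$ and $\lambda=10^4\rho^2/\sqrt a\le1$. Let $Y_k$ have generating function $\phi^k$, and let $Z_k\sim\mathrm{Poi}(\lambda k)$. There is a linear map $K$ from bounded functions on the nonnegative integers to polynomials such that, for all $h$ and all $k\in\{0,\dots,n\}$,*

$$\mathrm E\,(Kh)(Z_k)=\mathrm E\,h(Y_k),\qquad \mathrm E\,(Kh)(Z_k)^2\le\mathrm E\,h(Y_k)^2 .$$

*Proof.* Note that $\rho\le10^{-4}\lambda$. Define

$$f_s=\sum_jh(j)\,[w^j](\phi-1)^s,\qquad F(x)=\sum_{s=0}^nf_s\binom xs,\qquad Kh=\hat F .$$

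By the binomial theorem, $F(k)=\mathrm E\,h(Y_k)$ for $k=0,\dots,n$. By Proposition 2.1, it remains to show that $\|F\|_k^2\le V$, where $V=\mathrm{Var}\,h(Y_k)$.

This is trivial for $k=0$, so fix $k\ge1$. Write $F=F_1+F_2$, where $F_1$ contains the terms with $s\le k$.

**The low-degree part.** Write $Y_k=W_1+\dots+W_k$, with the $W_i$ independent and each of generating function $\phi$. Let $p=\Pr(W_i\ne0)\le\rho+a\le2\rho$. The variables

$$\chi_i=\frac{\mathbf 1[W_i\ne0]-p}{\sqrt{p(1-p)}}$$

have orthonormal products. For every bounded $g$,

$$\mathrm E[g(W_i)\chi_i]=\sqrt{(1-p)/p}\;\big(\mathrm E\,g(W_i)-g(0)\big).$$

Applying this in $s$ coordinates gives $\mathrm E[h(Y_k)\chi_1\cdots\chi_s]=((1-p)/p)^{s/2}\,\nabla^sF(k)$. By Bessel's inequality,

$$\sum_{s=1}^k\binom ks\Big(\frac{1-p}p\Big)^s\big(\nabla^sF(k)\big)^2\le V. \tag{1}$$

The polynomial $F_1$ has degree at most $k$ and agrees with $F$ on $\{0,\dots,k\}$. Newton's backward formula therefore gives

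$$F_1=\sum_{s=0}^k\nabla^sF(k)\,Q_s,\qquad Q_s(x)=[w^s](1-w)^{k-x}.$$

For $s,t\ge1$, the derivative $Q_s^{(t)}(k)=[w^s](-\ln(1-w))^t$ lies between $0$ and $[w^s](w/(1-w))^t=\binom{s-1}{t-1}$. For $t\le s\le k$ we also have $k^t/t!\le k^s/s!\le e^s\binom ks$. Hence $\|Q_s\|_k^2\le(4e/\lambda)^s\binom ks$. By the triangle inequality, Cauchy-Schwarz, and (1),

$$\|F_1\|_k^2\le V\sum_{s\ge1}\Big(\frac{4ep}{(1-p)\lambda}\Big)^s\le\frac V4 .$$

**The high-degree part.** This is where the perturbation is used. For $j\ge1$,

$$[w^j](2-w)^{-a}\ge2^{-a}\,\frac aj\,2^{-j}\ge2^{-a}a\,3^{-j}.$$

Since $\Pr(W_i=0)=(1-\rho)2^{-a}\ge1/2$, it follows that $\Pr(Y_k=j)\ge a2^{-k}3^{-j}$ for all $j\ge0$.

On the circle $|w|=\sqrt3$, both $|w-1|$ and $|\ln(2-w)|$ are at most 3. So on this circle $|\phi(w)-1|\le(1+3\rho)e^{3a}-1\le4\rho$.

Let $s>k$. The coefficients of $(\phi-1)^s$ sum to zero, so we may subtract $\mathrm E\,h(Y_k)$ from $h$ in the definition of $f_s$. Cauchy-Schwarz and Parseval's identity then give

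$$f_s^2\le V\sum_j\frac{\big([w^j](\phi-1)^s\big)^2}{\Pr(Y_k=j)}\le\frac{2^kV}{a}(4\rho)^{2s}\le\frac Va(32\rho^2)^s .$$

The $t$-th derivative of $\binom xs$ at $k$ is $[w^s](1+w)^k\ln^t(1+w)$. It vanishes for $t>s$, and otherwise has absolute value at most $2^k2^s\le4^s$. Thus

$$\Big\|\binom xs\Big\|_k^2\le e^k(16/\lambda)^s\le(44/\lambda)^s .$$

Put $\theta=32\cdot44\rho^2/\lambda=0.1408\sqrt a$. Since $s\ge k+1\ge2$ and $\theta\le1/4$,

$$\|F_2\|_k\le\sqrt{V/a}\,\sum_{s\ge2}\theta^{s/2}\le2\theta\sqrt{V/a}\le\frac{\sqrt V}2 .$$

Adding the two parts gives $\|F\|_k\le\sqrt V$. $\square$

*Proof of Theorem 5.1.* A uniform sample of size $q$ meets a given set of at most $n/(100q)$ entries with probability at most $0.01$. So the algorithm is $R$-robust with error $1/3+0.01$, where $R=\max\{r,n/(100q)\}$. Set

$$\rho=\frac{400q}n,\qquad a=\min\Big\{\rho^2,\frac{\rho R}{100n}\Big\},\qquad\lambda=\frac{10^4\rho^2}{\sqrt a}.$$

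Then $\lambda n=O(q+q^2/\sqrt{qR})=O(m)$, so $\lambda\le1$ if $c$ is small enough.

Let $H_y(\mathbf j)$ be the probability that the algorithm outputs $y$ when it is run on the output of the map of Lemma 4.2, applied to counts $\mathbf j$. Let $\mathbf Y$ be the $(\rho,a)$-counts of an input with unique valid answer $y^*$. Since $na/\rho\le R/100$,

$$\mathrm E\,H_{y^*}(\mathbf Y)\ge2/3-0.03>0.6 .$$

Hence $\mathrm E\,H_y(\mathbf Y)<0.4$ for every other $y$.

By construction, $(Kh)(z)=\sum_j\kappa(z,j)h(j)$ for a kernel $\kappa$ such that $\sum_j|\kappa(z,j)|$ grows polynomially in $z$. Define

$$\hat H_y(\mathbf z)=\sum_{\mathbf j}H_y(\mathbf j)\prod_v\kappa(z_v,j_v).$$

Let $\mathbf Z$ be the counts of a Poisson sample of rate $\lambda$. Apply Lemma 5.2 to one coordinate at a time, with the others fixed. Since the coordinates are independent,

$$\mathrm E\,\hat H_y(\mathbf Z)=\mathrm E\,H_y(\mathbf Y),\qquad\sum_y\mathrm E\,\hat H_y(\mathbf Z)^2\le\sum_y\mathrm E\,H_y(\mathbf Y)^2\le1 .$$

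Average the vector $(\hat H_y(\mathbf Z))_y$ over 1000 independent Poisson samples. With probability at least $0.9$, the average is within Euclidean distance $0.1$ of its mean, and then its largest coordinate is $y^*$. Aborting after $10^4\lambda n$ samples adds at most $0.1$ to the error. $\square$

## 6 Lower bounds

In this section $B$ is a large constant, $c>0$ is small in terms of $B$, and $C$ is large in terms of both. We assume

$$q\le n,\qquad q^2\ge C(n+qr). \tag{2}$$

In particular, $n$ is large. When the second inequality fails, the bound of Theorem 5.1 is $O(q)$.

We put $\rho=q/(100n)$. A Bernoulli sample of rate $\rho$ then has more than $q$ entries with probability at most $0.01$.

### 6.1 Decision problems

**Theorem 6.1.** *Under (2), there is a binary symmetric decision problem, over an alphabet of size $n$, that is solvable $r$-robustly with $q$ queries and requires $\Omega(\min\{n,q^2/\sqrt{n+qr}\})$ index-oblivious samples.*

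The construction is used again in Section 7. Let

$$D=4\left\lfloor\frac{n\rho^2}{4B(1+r\rho)}\right\rfloor,\qquad N=\lfloor n/D\rfloor,\qquad b=N\rho^2,\qquad\lambda=c\min\{1,\rho\sqrt D\}.$$

Then $D\ge B$ and $D=\Theta(q^2/(n+qr))$, so $\lambda n$ has the order claimed in the theorem. Moreover,

$$\tfrac12B(1+r\rho)\le b\le2B(1+r\rho),\qquad N\lambda^2/D\le c^2b. \tag{3}$$

Take $n$ *slots*. Arrange them into $N$ *blocks* of $D$ slots, leaving fewer than $D$ *spare* slots, and pair up the slots in each block.

A *pattern* is a set $U\subseteq[N]$. A *skeleton* with pattern $U$ is the following random input, whose symbols are slots. Start with one copy of each slot. In each block of $U$, choose a uniform slot, called the *hole*, and replace it by a second copy of its partner.

For a family $\mathcal T$ of patterns, let $\nu_{\mathcal T}$ be the distribution of the counts in a Poisson sample of rate $\lambda$ from a skeleton whose pattern is uniform in $\mathcal T$. Let $\nu_*$ be this distribution for a uniform pattern $U\subseteq[N]$. Call $U$ *remote* if $|U\setminus T|\ge N/5$ for every $T\in\mathcal T$.

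**Lemma 6.2.** *There is a nonempty family $\mathcal T$ of at most $e^{b/1000}$ patterns such that:*

1. *$|T\setminus T'|\ge N/5$ for all distinct $T,T'\in\mathcal T$.*
2. *A uniform pattern is remote with probability at least $0.99$.*
3. *$\|\nu_{\mathcal T}-\nu_*\|\le0.1$.*

*If $r\le n/q$, one can take $\mathcal T=\{\emptyset\}$.*

*Proof.* Let $\mu_0$ and $\mu_1$ be the distributions of the counts in a block without and with a hole. If the hole is $j$ and its partner is $i$, the likelihood ratio relative to $\mu_0$ is $2^{z_i}\mathbf 1[z_j=0]$. Under $\mu_0$, the product of two such ratios has mean $e^{2\lambda}$ if the holes coincide, $e^{-2\lambda}$ if they are partners, and 1 otherwise. So

$$\chi^2(\mu_1\,\|\,\mu_0)=\frac2D(\cosh2\lambda-1)\le\frac{6\lambda^2}D .$$

With $\bar\mu=(\mu_0+\mu_1)/2\ge\mu_0/2$, it follows that $\chi^2(\mu_t\,\|\,\bar\mu)\le3\lambda^2/D$ for $t=0,1$. Under $\nu_*$ the blocks are independent with distribution $\bar\mu$. By (3), every pattern $T$ satisfies

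$$\chi^2(\nu_{\{T\}}\,\|\,\nu_*)\le e^{3c^2b}-1 .$$

If $r\le n/q$, then $b\le3B$, so this proves part 3 for $\{\emptyset\}$. Parts 1 and 2 are clear in that case.

In general, choose $L=\lfloor e^{b/1000}\rfloor$ independent uniform patterns. Since $\mathrm E_T\,\nu_{\{T\}}=\nu_*$, the cross terms vanish, and

$$\mathrm E\,\chi^2(\nu_{\mathcal T}\,\|\,\nu_*)\le e^{3c^2b}/L\le2e^{-b/2000}.$$

Two independent uniform patterns have $|U\setminus T|<N/5$ with probability at most $e^{-N/200}$, by Hoeffding's inequality. So part 1 fails with probability at most $L^2e^{-N/200}$, and part 2 with probability at most $100Le^{-N/200}$. Since $N\ge b\ge B/2$, all three parts hold with positive probability. $\square$

A query algorithm can nevertheless read the pattern. For an input $\mathbf x$, let $U(\mathbf x)$ be the set of blocks that contain two equal entries. Take a Bernoulli sample of rate $\rho$, and *mark* each block in which two sampled entries are equal. Let $\mathcal L$ be the list of all $T\in\mathcal T$ with at most $b/20$ marked blocks outside $T$.

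**Lemma 6.3.** *Suppose $\mathcal L$ is computed from $\mathbf x'$, where $d(\mathbf x,\mathbf x')\le r$. With probability at least $0.9$, it contains every $T\in\mathcal T$ with $U(\mathbf x)\subseteq T$, and no $T$ with $|U(\mathbf x)\setminus T|\ge N/5$.*

*Proof.* Order the inputs so that they differ in at most $r$ positions, and sample the same positions in both. With probability at least $0.95$, at most $20r\rho<b/20$ altered positions are sampled. Each creates at most one mark and destroys at most one. This proves the first assertion.

If $|U(\mathbf x)\setminus T|\ge N/5$, then the sample of $\mathbf x$ marks at least $b/10$ blocks outside $T$, except with probability $e^{-b/40}$. A union bound over $\mathcal T$ proves the second assertion. $\square$

*Proof of Theorem 6.1.* Require answer 0 on skeletons with pattern in $\mathcal T$, and answer 1 on skeletons with a remote pattern. By Lemma 6.3, checking whether $\mathcal L$ is nonempty solves this problem $r$-robustly with $q$ queries. The lower bound follows from Lemma 6.2 and Proposition 3.1. $\square$

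### 6.2 General problems

**Theorem 6.4.** *Under (2), there is a symmetric problem that is solvable $r$-robustly with $q$ queries and requires $\Omega\big(n\log\frac{q^2}{n+qr}\big)$ index-oblivious samples.*

*Proof.* Use $M=\lfloor n/8\rfloor$ ordinary symbols and one filler symbol. Put

$$\beta=10^4(1+r\rho),\qquad\alpha=\frac{\beta}{M\rho^2}=\Theta\Big(\frac{n+qr}{q^2}\Big).$$

By (2), $\alpha\le1/4$. Call an input *legal* if every ordinary symbol has multiplicity 1, 2, or 4, at least $\alpha M/2$ of them have multiplicity 2, and at most $10^{-5}\alpha M$ have multiplicity 4. On a legal input, the task is to output an ordinary symbol of multiplicity 2. On other inputs every answer is valid.

**The algorithm.** Take a Bernoulli sample of rate $\rho$, and output a uniform ordinary symbol among those sampled at least twice. Couple the samples of a legal input and of its altered version as in Lemma 6.3. Each of the following holds with probability at least $0.99$:

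- In the legal input, at least $\beta/4$ symbols of multiplicity 2 are sampled twice.
- In the legal input, at most $\beta/100$ symbols of multiplicity 4 are sampled at least twice.
- At most $\beta/100$ altered positions are sampled.
- At most $q$ positions are sampled.

In that case there are at least $0.24\beta$ valid candidates and at most $0.02\beta$ invalid ones. So the algorithm is $r$-robust.

**The lower bound.** Give the ordinary symbols independent multiplicities $2,4,1$ with probabilities $\alpha_2=\alpha$, $\alpha_4=10^{-7}\alpha$, and $\alpha_1=1-\alpha_2-\alpha_4$. The filler takes the remaining entries, of which there are at least $n/2$. The input is legal with probability at least $0.98$.

Fix a symbol $v$ and the multiplicities of the other ordinary symbols. Let $P_k(\omega)$ be the probability of a sequence $\omega$ of $m$ samples when $v$ has multiplicity $k$. The filler's multiplicity for $k=2$ is at most $1+4/n$ times its multiplicity for $k=1$ or $k=4$. Since $2=\sqrt{1\cdot4}$,

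$$P_2(\omega)\le e^{4m/n}\sqrt{P_1(\omega)P_4(\omega)} .$$

Let $s_k$ be the probability that a given index-oblivious algorithm outputs an ordinary symbol of multiplicity $k$. Multiply the inequality by the probability of outputting $v$ on $\omega$, average over the other multiplicities, and sum over $v$ and $\omega$. Cauchy-Schwarz gives

$$\frac{s_2}{\alpha_2}\le e^{4m/n}\sqrt{\frac{s_1s_4}{\alpha_1\alpha_4}} .$$

Thus $s_2=O(\sqrt\alpha\,e^{4m/n})$. A correct algorithm has $s_2\ge0.6$, so $m=\Omega(n\log(1/\alpha))$. $\square$

## 7 Applications

### 7.1 Approximation and tolerant testing

**Corollary 7.1.** *Fix $0<\delta<1/2$. Let $f$ map $\mathcal X^n$ into a metric space, with $\mathrm{dist}(f(\mathbf x),f(\mathbf x'))\le d(\mathbf x,\mathbf x')/n$. If $q$ queries approximate $f$ within $\epsilon$ with error $\delta$, then $O(q)$ index-oblivious samples approximate it within $\epsilon+O(q/n)$ with error $2\delta$.*

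*Proof.* The given algorithm approximates $f$ within $\epsilon+Cq/n$, and does so $Cq$-robustly. Apply Theorem 4.1. If $q>n/C$, any value of $f$ is a valid answer. $\square$

A *symmetric property* is a permutation-invariant set $\mathcal P\subseteq\mathcal X^n$. An *$(\epsilon_1,\epsilon_2)$-tester* accepts when $d(\mathbf x,\mathcal P)\le\epsilon_1n$ and rejects when $d(\mathbf x,\mathcal P)>\epsilon_2n$, each with probability at least $2/3$. Ordinary testers have $\epsilon_1=0$.

**Corollary 7.2.** *Fix $\gamma,\epsilon>0$, and let $\mathcal P$ be a symmetric property.*

1. *A $q$-query $(\epsilon_1,\epsilon_2)$-tester, with $\gamma\le\epsilon_1\le\epsilon_2$, yields an index-oblivious $(\epsilon_1-\gamma,\epsilon_2+\gamma)$-tester with $O(q)$ samples.*
2. *A $q$-query $(r/n,\epsilon)$-tester yields an index-oblivious $(0,\epsilon+r/n)$-tester with $O(\min\{n,\,q+q^2/\sqrt{n+qr}\})$ samples.*

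*Proof.* The given testers solve the new problems $\gamma n$-robustly and $r$-robustly, respectively. For part 1 with $Cq\le\gamma n$, apply Theorem 4.1 and take a majority vote. For part 2, apply Theorem 5.1 when its hypothesis holds.

In the remaining cases we can afford $O(n)$ samples. These estimate the distribution of values to within any fixed statistical distance, and hence estimate $d(\mathbf x,\mathcal P)/n$ to the same accuracy. $\square$

### 7.2 A separation at constant proximity

**Theorem 7.3.** *Fix $0<\epsilon<1/22$, and assume (2) with constants depending on $\epsilon$. Suppose that either*

*(a) $r\le n/q$, or*

*(b) $r\ge\sqrt q$ and $q\le n^{0.9}$.*

*Then there is a symmetric property with a $q$-query $(r/n,\epsilon)$-tester, for which every index-oblivious $(0,1/21)$-tester needs $\Omega(\min\{n,q^2/\sqrt{n+qr}\})$ samples. In case (a), the query tester never rejects a member of the property.*

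Taking $r=0$ and $q=\lceil n^{3/4}\rceil$ gives the separation stated in the abstract.

*Proof.* We use the slots, parameters, and family $\mathcal T$ of Section 6.1, with $\mathcal T=\{\emptyset\}$ in case (a). All skeletons are within distance $N$ of one another. We attach data to the slots so that each hole contributes $\Omega(D)$ to the distance.

**1. The property.** Let $\mathbb F$ be a finite field with at least $16n^2$ elements, and let $\mathcal C\subseteq\mathbb F^D$ be a Reed-Solomon code of dimension $D/2$. Any $D/2$ coordinates of a uniform codeword are independent and uniform.

Each spare slot has one symbol. A symbol of the $i$-th slot of a block consists of the name of the slot and a pair $(\mathbf s,\mathbf t)\in\mathcal C\times\mathbb F^D$ with $s_i=t_i$. It represents row $i$ and column $i$ of a $D\times D$ matrix.

Two entries *conflict* if they belong to the same slot. They also conflict if they belong to slots $i\ne j$ of one block and disagree about cell $(i,j)$ or cell $(j,i)$. Thus $D$ entries in one block, no two of which conflict, describe a matrix all of whose rows are in $\mathcal C$.

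For a pattern $T$, let $I_T$ consist of the spare slots and the slots of the blocks outside $T$. Let $\mathcal P_T$ be the set of inputs such that:

- exactly $|I_T|$ entries belong to $I_T$, and no two of these conflict;
- every block in $T$ contains two equal entries.

The property is $\mathcal P=\bigcup_{T\in\mathcal T}\mathcal P_T$.

**2. The hard inputs.** Given a skeleton, choose for each block an independent matrix with independent rows. Each row is uniform in $\mathcal C$, except that if the block has a hole $j$, then row $j$ is uniform in $\mathbb F^D$. Attach row $i$ and column $i$ to each copy of slot $i$. These are legitimate symbols, since slot $j$ does not occur. If the pattern is $T\in\mathcal T$, the resulting input lies in $\mathcal P_T$.

A uniform word agrees with some codeword in at least $3D/4$ coordinates with probability at most $2^D|\mathbb F|^{-D/4}\le n^{-2}$. So with probability at least $1-1/n$, this happens for none of the exceptional rows. Assume this event, and let the pattern $U$ be remote.

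Compare the input with any member of any $\mathcal P_T$, in a block of $U\setminus T$ with hole $j$. If the two share the symbol in slot $i$, then their matrices agree in cell $(j,i)$. They therefore share fewer than $3D/4$ symbols in this block. Hence the distance to $\mathcal P$ is at least $(N/5)(D/4)>n/21$.

**3. Indistinguishability.** Condition on the skeleton and on the slot counts of the Poisson sample. Let $S$ be the set of slots seen in some block. The hole is not in $S$, so the rows indexed by $S$ are independent uniform codewords. If $|S|\le D/2$, the other rows, restricted to the columns in $S$, are independent and uniform, whether or not there is a hole. So the distribution of the attached data depends only on $S$.

Each block receives $\mathrm{Poi}(\lambda D)$ samples. The probability that some block receives more than $D/2$ is at most $N(2e\lambda)^{D/2}$, which is at most $1/n$. Indeed, if $D\ge4\log_2n$, this follows from $2e\lambda\le1/2$. Otherwise $q\le n^{0.9}$ in both cases of the theorem, so $2e\lambda\le n^{-1/20}$, while $D\ge B\ge80$.

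By Lemma 6.2, the Poisson samples for a pattern uniform in $\mathcal T$ and for a uniform pattern are within distance $0.1+2/n\le1/5$. Proposition 3.1 gives the lower bound.

**4. Distance to the property.** Fix an input $\mathbf x$ and a pattern $T$. Let $|I_T|+g$ be the number of entries in $I_T$, and let $\mu$ be the largest number of disjoint conflicting pairs among them. We claim that

$$d(\mathbf x,\mathcal P_T)\le2(\mu+|g|)D+2|T| . \tag{4}$$

Discard the $2\mu$ entries of a largest family of disjoint conflicts. The other entries in $I_T$ do not conflict, so they occupy distinct slots and leave at most $2\mu+|g|$ slots of $I_T$ empty. Keep those that lie in spare slots or in completely filled blocks. There are at least $|I_T|-(2\mu+|g|)D$ of them.

Also keep as many entries outside $I_T$ as possible, up to $n-|I_T|$. This keeps at least $n-|I_T|-|g|$ more. Rewrite all entries not kept so that the first condition of $\mathcal P_T$ holds. Rewriting $2|T|$ entries outside $I_T$ then ensures the second condition. This proves (4).

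**5. The tester in case (a).** Take a Bernoulli sample of rate $\rho$, and reject if it contains a conflict. Accept without querying if it has more than $q$ entries.

Members of $\mathcal P$ are always accepted. Inputs within distance $r$ of $\mathcal P$ are rejected with probability at most $r\rho\le0.01$. Here $T=\emptyset$ and $g=0$, so by (4) an $\epsilon$-far input has $\mu\ge\epsilon N/2$. It is accepted with probability at most $e^{-\epsilon b/2}+0.01<1/3$.

**6. The tester in case (b).** Perform the following steps with independent randomness, and accept if none of them rejects.

1. Compute the list $\mathcal L$ of Lemma 6.3, whose proof applies unchanged to the present alphabet. Reject unless $\mathcal L$ consists of a single pattern $T$.
2. Take a Bernoulli sample of rate $\rho$. Reject if it has at least $\epsilon b/16$ disjoint conflicts in $I_T$.
3. Estimate $g$ to within $\epsilon n/(32D)$, with probability $0.95$, using $\lceil5(32D/\epsilon)^2\rceil$ uniform queries. Reject if the estimate exceeds $\epsilon n/(16D)$ in absolute value.

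We have $D\le q/(100Br)\le\sqrt q/(100B)$, so step 3 uses at most $q/2$ queries. The first two steps need more than $q/2$ queries with probability at most $0.04$, in which case we abort.

Suppose the input is within distance $r$ of some $\mathbf x\in\mathcal P_T$ with $T\in\mathcal T$. Then $U(\mathbf x)=T$, so $\mathcal L=\{T\}$ with probability at least $0.9$, by Lemmas 6.2 and 6.3. Every conflict in $I_T$ involves an altered entry, and with probability at least $0.95$ step 2 samples at most $20r\rho<\epsilon b/16$ of these. Finally, $|g|\le r\le n/(100BD)<\epsilon n/(32D)$, so step 3 passes with probability at least $0.95$. The total error is below $1/3$.

Suppose instead that the input is $\epsilon$-far from $\mathcal P$, and step 1 returns $T$. Since $2|T|\le2n/D\le\epsilon n/2$, inequality (4) gives

$$\mu\ge\epsilon N/8\qquad\text{or}\qquad|g|\ge\epsilon n/(8D).$$

In the first case step 2 rejects with probability at least $1-e^{-\epsilon b/64}$. In the second, step 3 rejects with probability at least $0.95$. $\square$

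With a field of size $O(n^2)$, the symbols in this construction have $O(D\log n)$ bits. Appendix A reduces this to $O(\log n)$ bits at a small cost. The property depends on the labels of the symbols, and we leave open whether a polynomial separation exists for label-invariant properties.

## A Alphabets of polynomial size

**Proposition A.1.** *In Theorem 7.3, suppose also that $q^2/(n+qr)\ge\ln^4n$. Then the alphabet can be taken of size $n^{O(1)}$, with lower bound $\Omega(\min\{n/\log n,\,q^2/\sqrt{n+qr}\})$.*

*Proof.* Put $\Delta=10\ln n$ and $p=\Delta/D$. Replace $\lambda$ by $\min\{\lambda,1/(100\Delta)\}$. Lemma 6.2 still holds, since a Poisson sample of smaller rate is obtained by thinning.

**The matrix.** Let $H$ be a $D\times3D$ matrix over $\mathbb F_2$ whose entries are independently 1 with probability $p$, and let $J_i$ be the support of row $i$. A sum of $t$ such entries vanishes with probability $\pi_t=(1+(1-2p)^t)/2$. This is at most $e^{-0.4pt}$ for $t\le1/p$, and at most $0.57$ for $t>1/p$. With probability $1-o(1)$, the following hold.

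1. Every $|J_i|\le18\Delta$, by the Chernoff bound.
2. No $\mathbf z$ of weight at most $D/20$ has $H\mathbf z$ equal to a unit vector $\mathbf e_j$. The failure probability is at most $D\sum_{t\ge1}(3D)^te^{-0.4pt(D-1)}+D(60e)^{D/20}\,0.57^{D-1}$.
3. $H$ has no zero submatrix with $3D/4$ rows and more than $D/20$ columns. The failure probability is at most $2^{4D}e^{-3\Delta D/80}$.

Call $S\subseteq[D]$ *good* if the rows outside $S$, restricted to the columns outside $\bigcup_{i\in S}J_i$, are linearly independent. Put $s=D/(18\Delta)$, fix $S$ with $|S|\le s$, and condition on the rows in $S$. If these satisfy item 1, then at least $2D$ columns remain, and $S$ fails to be good with probability at most

$$\sum_{t\ge1}\binom Dt\pi_t^{2D}\le\sum_{t\ge1}(Dn^{-8})^t+2^D\,0.57^{2D}\le n^{-2}.$$

The sets of slots seen in the sample are independent of $H$. A block receives more than $s$ samples with probability at most $(e\lambda D/s)^s\le2^{-s}\le n^{-2}$. We can therefore fix an $H$ of full row rank that satisfies items 1–3, and for which all the seen sets are good with probability $1-o(1)$ under both $\nu_{\mathcal T}$ and $\nu_*$.

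**The symbols.** The data in slot $i$ is now a vector of even weight in $\mathbb F_2^{J_i}$. By item 1, the alphabet has polynomial size. Entries in different slots of one block conflict if they disagree on a common coordinate. A full block without conflicts thus consists of the restrictions of some $\mathbf y\in\ker H$.

In the hard inputs, choose $\mathbf y$ uniformly in $\ker H$ for a block without a hole, and uniformly subject to $H\mathbf y=\mathbf e_j$ for a block with hole $j$. By items 2 and 3, every $\mathbf z$ with $H\mathbf z=\mathbf e_j$ is nonzero on more than $D/4$ of the sets $J_i$. This gives the distance bound in step 2 of the proof of Theorem 7.3.

If $S$ is good and $j\notin S$, then some such $\mathbf z$ vanishes on $\bigcup_{i\in S}J_i$. Translation by $\mathbf z$ shows that the data in $S$ have the same distribution with and without the hole. This gives step 3. Steps 4–6 are unchanged. $\square$
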